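# A short convergence proof for value set iteration in two-person zero-sum Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Chang's convergence theorem for value set iteration in discounted two-person zero-sum Markov games. One elementary inequality, applied first to the equilibrium value function and then to the next iterate, yields both the convergence rate and the stopping guarantee. The latter improves by a factor $1-\gamma$, where $\gamma$ is the discount factor. Two of the five parts of the published theorem fail for some initial functions, and we prove them for exactly those initial functions for which they hold. We also show that the bounds known for the policy switching variant hold without switching.

*Keywords:* Two-person zero-sum Markov game; Value iteration; Value set iteration; Stopping rule

## 1. Introduction

Let $M=(X,A,B,P,C)$ be a two-person zero-sum Markov game (MG) with a finite state set $X$ and a discount factor $\gamma\in(0,1)$. At $x\in X$, the minimizer and the maximizer have finite nonempty action sets $A(x)$ and $B(x)$, and $F(x)$ and $G(x)$ are the sets of probability distributions on them. For $f\in F(x)$ and $g\in G(x)$, averaging the costs $c(x,a,b)$ and the transition probabilities $p(y|x,a,b)$ with weights $f(a)g(b)$ gives $C(x,f,g)$ and $P^{fg}_{xy}$. Functions in $\mathbb R^X$ carry the maximum norm $\|\cdot\|$, and their inequalities, minima and suprema are pointwise.

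Write $\Pi=\prod_xF(x)$ and $\Phi=\prod_xG(x)$ for the sets of stationary policies, and $V(\pi,\phi)(x)$ for the expected total discounted cost from $x$ under $\pi\in\Pi$ and $\phi\in\Phi$. Then $\|V(\pi,\phi)\|\le C_{\max}:=\max_{x,a,b}|c(x,a,b)|/(1-\gamma)$. Shapley (1953) showed that some pair $(\pi^*,\phi^*)$ satisfies
$$V(\pi^*,\phi)\le V^*:=V(\pi^*,\phi^*)\le V(\pi,\phi^*)\qquad\text{for all }\pi,\phi.$$
Put $V^\pi:=\sup_{\phi\in\Phi}V(\pi,\phi)$, so that $V^*=V^{\pi^*}\le V^\pi$ for all $\pi$. A policy $\pi$ is $\epsilon$-*optimal* if $\|V^*-V^\pi\|\le\epsilon$.

For $u\in\mathbb R^X$, let
$$L(u)(x):=\min_{f\in F(x)}\max_{g\in G(x)}\Big(C(x,f,g)+\gamma\sum_{y\in X}P^{fg}_{xy}u(y)\Big),$$
and let $L_\pi(u)(x)$ be the same expression with $f$ fixed at $\pi(x)$. Thus $L\le L_\pi$. If $K$ is $L$ or $L_\pi$ and $r$ is a constant, then $u\le v+r$ implies $K(u)\le K(v)+\gamma r$, so $K$ is monotone and a $\gamma$-contraction. The only other facts we use are the optimality equations
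$$L(V^*)=V^*,\qquad L_\pi(V^\pi)=V^\pi.$$
The first is due to Shapley (1953). The second is Bellman's equation for the Markov decision process (MDP) that the maximizer faces against $\pi$ (Puterman, 1994, Section 6.2).

Value iteration (VI) approximates $V^*$ by iterating $L$. Value set iteration (VSI) also draws on a freely chosen finite set of policies at each step. It was introduced for MDPs by Chang (2014) and extended to MGs by Chang (2017), whose Theorem 2 is the result reproved here. The proof there, the only one for MGs known to us, introduces two further operators and a four-part lemma. It then bounds the distances from the last iterate to $V^*$ and to the value of the greedy policy by two different arguments.

In this note we work with $L$ and $L_\pi$ alone. A single inequality replaces the lemma, and a single estimate bounds both distances. The simplification comes from proving *first* that the new iterate lies below the values of the policies just used. That fact controls its Bellman residual exactly as in VI.

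The ingredients have precedents. Adamczyk, Makarenko, Tiomkin, and Kulkarni (2024, Proposition 1) use the fact that clipping at valid bounds preserves contraction towards the optimal value, which is the idea of the case $v=V^*$ of Lemma 1. Inequality (3) and the upper bound in (4) below are proved as in Chang (2017). Enclosing an iteration between two runs of VI is a standard device (see, e.g., Bertsekas, 1982), and the step from a residual to a policy guarantee is the classical one (Puterman, 1994, Theorem 6.3.1). All of these arguments are written out below. We have not compared our proof with the full text of Chang (2014) and claim no novelty for the MDP case.

## 2. Value set iteration

We state Chang's algorithm with each update split into a truncation and a step of VI. In his notation, the two together read $V_{k+1}=T(V_k,\Delta_k)$.

**Value Set Iteration (VSI)**

1. **Initialization:** Fix $\epsilon>0$ and $V_0\in\mathbb R^X$.
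2. **Loop:** For $k=0,1,\dots$, pick a finite, possibly empty, set $\Delta_k\subseteq\Pi$ and compute
$$Z_k:=\min\big(\{V_k\}\cup\{V^\pi:\pi\in\Delta_k\}\big),\qquad V_{k+1}:=L(Z_k).$$
Stop if $\|V_{k+1}-V_k\|\le\epsilon(1-\gamma)^2/(2\gamma)$.

For the analysis, the recursion is continued for all $k$, whether or not the stopping test has been passed.

**Lemma 1.** *If $v\in\mathbb R^X$ satisfies $v\le V^\pi$ for all $\pi\in\Delta_k$, then*
$$\|L(v)-V_{k+1}\|\le\gamma\|v-V_k\|.$$

**Proof.** At each $x$, either $Z_k(x)=V_k(x)$ or $v(x)\le Z_k(x)\le V_k(x)$. Hence $\|L(v)-L(Z_k)\|\le\gamma\|v-Z_k\|\le\gamma\|v-V_k\|$. ∎

Let $U_k:=L^k(V_0)$ and $D_k:=L^k(\min\{V_0,V^*\})$. Both are runs of VI.

The parts of the next theorem are numbered as in Chang (2017, Theorem 2). Parts 2–4 contain the published assertions on termination, on the greedy policy, and on the position of $V_{k+1}$. The published parts 1 and 5 assert, respectively, that for every $\{\Delta_k\}$ and all $k\ge0$,
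$$\|V^*-V_k\|\le\frac{2\gamma^kC_{\max}}{1-\gamma},\tag{1}$$
$$\|V^*-V_k\|\le\|V^*-U_k\|.\tag{2}$$
Neither is true for every $V_0$. After the proof we give counterexamples and check that our versions cover every $V_0$ for which these assertions hold.

**Theorem 2.** *Let $V_0$ and $\{\Delta_k\}$ be arbitrary, and let $\pi_k\in\Pi$ satisfy $L_{\pi_k}(V_{k+1})=L(V_{k+1})$. Then, for $k\ge0$:*

1. *$\|V^*-V_k\|\le\gamma^k\|V^*-V_0\|$. In particular, (1) holds whenever $\|V^*-V_0\|\le2C_{\max}/(1-\gamma)$.*
2. *$\|V_{k+1}-V_k\|\le\epsilon(1-\gamma)^2/(2\gamma)$ for all sufficiently large $k$.*
3. *$\|V^*-V^{\pi_k}\|\le\frac{2\gamma}{1-\gamma}\|V_{k+1}-V_k\|$. In particular, at termination $\pi_k$ is $(1-\gamma)\epsilon$-optimal, hence $\epsilon$-optimal.*
4. *$V_{k+1}\le V^\pi$ for all $\pi\in\Delta_k$. If $V_0\ge V^*$, as when $V_0=V^{\pi'}$ for some $\pi'\in\Pi$, then also $V^*\le V_{k+1}$.*
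5. *$\|V^*-V_k\|\le\max\{\|V^*-U_k\|,\|V^*-D_k\|\}$. In particular, (2) holds whenever $V_0\ge V^*$ or $V_0\le V^*$.*

**Proof.** For $\pi\in\Delta_k$ we have $Z_k\le V^\pi$, so
$$V_{k+1}=L(Z_k)\le L(V^\pi)\le L_\pi(V^\pi)=V^\pi.\tag{3}$$
This is the first claim of part 4. It also shows that Lemma 1 applies to $v=V_{k+1}$ as well as to $v=V^*$.

Taking $v=V^*$ gives $\|V^*-V_{k+1}\|\le\gamma\|V^*-V_k\|$, which proves part 1. Hence $\{V_k\}$ converges, which proves part 2.

For part 3, let $(K,w)$ be either $(L,V^*)$ or $(L_{\pi_k},V^{\pi_k})$. In both cases $K(w)=w$ and $K(V_{k+1})=L(V_{k+1})$, so taking $v=V_{k+1}$ gives
$$\begin{aligned}\|w-V_{k+1}\|&\le\|K(w)-K(V_{k+1})\|+\|L(V_{k+1})-V_{k+1}\|\\&\le\gamma\|w-V_{k+1}\|+\gamma\|V_{k+1}-V_k\|.\end{aligned}$$
Thus $V^*$ and $V^{\pi_k}$ both lie within $\frac{\gamma}{1-\gamma}\|V_{k+1}-V_k\|$ of $V_{k+1}$, and part 3 follows.

The bound in part 5 follows from
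$$D_k\le V_k\le U_k.\tag{4}$$
This is clear for $k=0$. Since $D_k\le L^k(V^*)=V^*\le V^\pi$ for all $\pi$, (4) implies $D_k\le Z_k\le U_k$, and applying $L$ gives (4) for $k+1$. Finally, if $V_0\le V^*$ then $D_k=U_k$. If $V_0\ge V^*$ then $D_k=V^*$, so (4) also completes part 4. ∎

To see that (1) and (2) need a condition on $V_0$, take two states, one action for each player, all transition probabilities equal to $1/2$, and $c\equiv1-\gamma$. Then $C_{\max}=1$, and $V^*=V^\pi=(1,1)$ for the only policy $\pi$. Let $\Delta_k=\{\pi\}$ for all $k$.

- If $V_0\equiv1-r$ with $r>2/(1-\gamma)$, then $V_k\equiv1-r\gamma^k$, so (1) fails for every $k$.
- If $V_0=(2,0)$, then $Z_0=(1,0)$. For $k\ge1$ we get $U_k=V^*$ but $V_k\equiv1-\gamma^k/2$, so (2) fails. The published argument for (2) rests on $V_k\le U_k$, which bounds the error on one side only.

Theorem 2 loses no valid case of either assertion. The condition in part 1 is just (1) at $k=0$, so it is necessary. For part 5, the choice $\Delta_j=\{\pi^*\}$ for all $j$ gives $Z_0=D_0$, and then $V_k=D_k$ for all $k\ge1$ because $D_k\le V^*$. So if (2) holds at some $k\ge1$ for every sequence of policy sets, then $\|V^*-D_k\|\le\|V^*-U_k\|$, and the bound in part 5 is exactly (2). At $k=0$, (2) is an equality.

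## 3. Value set iteration with policy switching

VSI with policy switching is the special case in which each $\Delta_k$ contains a policy assembled state by state from the best members of $\Delta_{k-1}$. For that variant, Chang (2017, Theorems 3 and 4) bounds $V_{k+1}$ in terms of all the policies used so far. The same bounds hold for every run of VSI.

**Theorem 3.** *Let $V_0=V^{\pi'}$ for some $\pi'\in\Pi$, and let $\{\Delta_k\}$ be arbitrary. If $\Delta_0\cup\dots\cup\Delta_k$ is nonempty and $W_k$ is the minimum of $V^\pi$ over its members, then $V^*\le V_{k+1}\le W_k$ and*
$$\|V^*-V_{k+1}\|\le\min\big\{2\gamma^{k+1}C_{\max},\ \|V^*-W_k\|\big\}.$$

**Proof.** Inequality (3) needs only $Z_k\le V^\pi$, which holds if $\pi\in\Delta_k$ and also if $V_k\le V^\pi$. By induction, $V_{k+1}\le V^\pi$ for all $\pi\in\Delta_0\cup\dots\cup\Delta_k$. Parts 4 and 1 of Theorem 2 give the rest, since $\|V^*-V_0\|\le2C_{\max}$. ∎

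The hypothesis on $V_0$ appears in Chang's Theorem 3 but is not repeated in his Theorem 4. The second example above shows that it cannot simply be omitted, since there $W_k=V^*\ne V_{k+1}$.

## 4. Concluding remark

By part 3 of Theorem 2, the stopping threshold $\epsilon(1-\gamma)^2/(2\gamma)$ can be raised to the usual VI threshold $\epsilon(1-\gamma)/(2\gamma)$, and the greedy policy remains $\epsilon$-optimal however the sets $\Delta_k$ are chosen. The corresponding results for the maximizer follow by exchanging the players and negating $c$.
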